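# Below the Square Root: The Optimal Semi-Random Likelihood of Coalitional Manipulation

Claude

*Autonomous unpublished manuscript*

## Abstract

For many standard voting rules, the semi-random likelihood that $B$ out of $n$ voters can manipulate an election is known to be $\Theta(\min\{B/\sqrt n,1\})$. We determine how far this can be lowered by choosing the rule. The number of alternatives is fixed, and votes are independent, with distributions picked adversarially from a closed, strictly positive set whose convex hull is full-dimensional. The designer specifies closed sets of vote shares at which each alternative must lose, and the rule must comply with a small fixed safety margin.

Our main theorem gives the optimal likelihood for every satisfiable requirement of this kind, for all $B$ up to a small constant fraction of $n$. There are exactly three cases: (1) at most $\exp(-\Omega(n))$, when the requirement can be met by referenda between two alternatives; (2) $\Theta(B/n)$, when it cannot, but three-way ties are avoidable; and (3) $\Theta(\min\{B/\sqrt n,1\})$, when three-way ties are unavoidable. In the second case, symmetry among voters has an exact price. The optimum is $\Theta(\min\{B\log n/n,1\})$ for equitable rules and $\Theta(\min\{B/\sqrt n,1\})$ for anonymous rules.

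In particular, a deterministic rule can elect every alternative that beats all rivals with 51% of the votes, while coalitions of size $o(n)$ almost never can manipulate it.

## 1 Introduction

The Gibbard–Satterthwaite theorem [Gibbard 1973, Satterthwaite 1975] says that every reasonable voting rule can sometimes be manipulated. The usual consolation is that the opportunity rarely arises in a large election. Since Peleg [1979], the coalition size at which this consolation ends has repeatedly been found to be $\sqrt n$.

Xia [2022] made this precise in the *semi-random model*, where an adversary chooses each voter's distribution from a set $\Pi$. He proved that the likelihood of coalitional manipulation (CM) by $B$ voters is $O(B/\sqrt n)$ for every generalized scoring rule. He also proved that it is $\Theta(\min\{B/\sqrt n,1\})$ for scoring rules, STV, maximin and several others, whenever the convex hull of $\Pi$ contains the uniform distribution. He left open whether natural rules with a lower likelihood can be designed. This leads to our question:

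> **How unlikely can coalitional manipulation be made in a large election?**

The answer must depend on what the rule is required to do, because a constant rule is never manipulable. There are two difficulties. First, a rule must switch winners somewhere, and the adversary can place the election exactly there. Second, a lower bound has to cover all rules, including those that treat voters differently and have no polyhedral description.

### 1.1 Our Contributions

Throughout, the number of alternatives is fixed and $\Pi$ is closed and strictly positive.

**Modeling contribution: Requirements and their types.** A *requirement* lists, for each alternative, a closed set of vote shares at which it must lose. A rule is *faithful* if it complies with a small fixed safety margin. We divide requirements into three types by geometric conditions that involve neither $n$ nor $B$.

**Technical contribution: A trichotomy (Theorem 1).** Suppose that the convex hull of $\Pi$ is full-dimensional and that $B$ is at most a small constant times $n$. Then the least likelihood of CM among faithful rules is
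$$\exp(-\Omega(n)),\qquad \Theta(B/n),\qquad\text{or}\qquad\Theta(\min\{B/\sqrt n,1\}),$$
according to the type. We also determine the optimum among anonymous rules, and among *equitable* rules, in which all voters have the same role.

**Applications.**

- **First (Theorem 2),** every anonymous rule has a deterministic modification with CM likelihood $O(B/\Delta)$. The modification keeps the winner whenever the margin of victory exceeds $4\Delta$, and otherwise may elect a status quo.
- **Second (Theorem 3),** let $\Pi$ consist of all distributions with entries at least a small $\epsilon$, and require that clear winners win. The optimum is $\Theta(B/n)$ for general rules, $\Theta(\min\{B\log n/n,1\})$ for equitable rules, and $\Theta(\min\{B/\sqrt n,1\})$ for anonymous rules.
- **Third (Theorem 4),** for the same $\Pi$, require that almost Pareto dominated alternatives lose. Then no rule improves on $\Theta(\min\{B/\sqrt n,1\})$.

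## 2 Preliminaries

Let $\mathcal A=[m]$, with $m\ge3$, be the set of alternatives. Let $\mathcal L$ be the set of the $q=m!$ rankings of $\mathcal A$. A *profile* is an element $P\in\mathcal L^n$, and a *rule* is a map $r:\mathcal L^n\to\mathcal A$. We write $\mathrm{Hist}(P)$ for the vector that counts the votes of each ranking, and $\hat P=\mathrm{Hist}(P)/n$ for the vector of *vote shares*.

Let $\mathcal S$ be the simplex of distributions over $\mathcal L$, with the total variation distance $\mathrm{dist}$. The distance to the empty set is $1$. Topological notions are relative to $\mathcal S$. For a vector $\pi$ indexed by $\mathcal L$, let $\pi[a\succ b]$ be its total weight on rankings that put $a$ above $b$.

**Symmetry.** A rule is *anonymous* if it is invariant under all permutations of the voters. It is *equitable* [Bartholdi et al. 2021] if it is invariant under a transitive group of such permutations. It is *neutral* if it commutes with permutations of the alternatives.

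**Coalitional manipulation.** For an integer $B\ge1$, a profile $P$ is *$B$-manipulable* if at most $B$ voters can change their votes and obtain a winner that each of them strictly prefers to $r(P)$. A rule is *strategyproof* if no profile is $1$-manipulable. A voter is *pivotal* if she can change the outcome by changing her vote. The *margin of victory* is the least number of votes that must be changed to change the winner.

We use the Gibbard–Satterthwaite theorem in this form: a strategyproof rule with at least three outcomes has a *dictator*, whose favorite alternative in the range always wins.

**The semi-random model** [Xia 2020, 2022]. Let $\Pi\subseteq\mathcal S$ be nonempty, closed and *strictly positive*, meaning that all entries of all its members are at least some $\epsilon>0$. Let $K$ be its convex hull, and $K^\circ$ the interior of $K$. The *likelihood of CM* is
$$\widetilde{\mathrm{CM}}_\Pi(r,B)=\sup_{\vec\pi\in\Pi^n}\ \Pr_{P\sim\vec\pi}\bigl(P\text{ is }B\text{-manipulable}\bigr),$$
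where the votes are independent. This is the max-semi-random likelihood of Xia [2022] without contamination. Contamination is treated in Corollary 2.

We use two standard facts.

- For $\pi\in K$, the i.i.d. distribution $\pi^n$ is a mixture of product distributions from $\Pi^n$. So its probability of $B$-manipulability is at most $\widetilde{\mathrm{CM}}_\Pi(r,B)$.
- By Hoeffding's inequality, for fixed $\sigma>0$ and independent votes, $\hat P$ is within $\sigma$ of its mean with probability $1-\exp(-\Omega(n))$.

## 3 Requirements and Their Types

**Definition 1 (Requirement).** A *requirement* is a family $\mathcal D=(D_a)_{a\in\mathcal A}$ of closed subsets of $\mathcal S$ with $\bigcap_aD_a=\emptyset$. A rule $r$ is *$\delta$-faithful* to $\mathcal D$ if $\mathrm{dist}(\hat P,D_{r(P)})\ge\delta$ for every profile $P$.

Here $D_a$ is the set of vote shares at which $a$ must lose. The empty intersection says that some alternative is always allowed to win.

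**Example 1.** For the *51% Condorcet criterion*, $D_a$ is the set of vote shares at which some $b\ne a$ beats every rival with at least 51% of the votes.

**Definition 2 (Referendum map).** A *referendum* is given by alternatives $a<b$ and a threshold $t$. It maps $\pi$ to $a$ if $\pi[a\succ b]\ge t$, and to $b$ otherwise. A map from an open subset of $\mathcal S$ to $\mathcal A$ is a *referendum map* if every point has a neighborhood on which the map is constant or is a referendum.

**Definition 3 (Two-way cover).** A *two-way cover* for $(\mathcal D,\Pi)$ is a family of closed sets $(C_a)_{a\in\mathcal A}$ covering $K$, such that $C_a\cap D_a=\emptyset$ for all $a$ and no point belongs to three of the sets.

A two-way cover assigns allowed winners to vote shares without creating a three-way tie.

**Definition 4 (Types).** The pair $(\mathcal D,\Pi)$ has

- *type I* if there is a referendum map $g$ on an open set containing $K$ with $\inf_\pi\mathrm{dist}(\pi,D_{g(\pi)})>0$;
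- *type II* if it does not have type I, but has a two-way cover;
- *type III* if it has no two-way cover.

The types are mutually exclusive, because in type I the sets $K\cap\overline{g^{-1}(a)}$ form a two-way cover.

## 4 Characterizing the Optimal Likelihood

**Intuitions.** Suppose that the winner switches from $a$ to $b$ when a score crosses a threshold. The adversary centers the score at the threshold. The score fluctuates by about $\sqrt n$, so it lands within $B$ of the threshold with probability about $B/\sqrt n$.

If the threshold were spread randomly over $\Theta(n)$ values, this probability would be $B/n$. A deterministic rule must take that randomness from the votes, and the voters who supply it become very influential. We make their influence harmless by letting it point only in the direction of their own preference between $a$ and $b$. This works whenever at most two alternatives are in contention. With three contenders, the Gibbard–Satterthwaite theorem applies at the scale $\sqrt n$, and no such device exists.

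**Theorem 1 (Optimal semi-random likelihood of CM).** *Fix $m\ge3$, a closed and strictly positive $\Pi$ with $K^\circ\neq\emptyset$, and a requirement $\mathcal D$. There are $\delta^*,c^*>0$ such that, for every fixed $0<\delta\le\delta^*$, all sufficiently large $n$ and all $1\le B\le c^*n$, the minimum of $\widetilde{\mathrm{CM}}_\Pi(r,B)$ over the $\delta$-faithful rules in each class is as follows.*

| Type | All rules | Equitable rules | Anonymous rules |
|---|---|---|---|
| I | at most $\exp(-\Omega(n))$ | at most $\exp(-\Omega(n))$ | at most $\exp(-\Omega(n))$ |
| II | $\Theta\left(\frac Bn\right)$ | $\Theta\left(\min\{\frac{B\log n}{n},1\}\right)$ | $\Theta\left(\min\{\frac B{\sqrt n},1\}\right)$ |
| III | $\Theta\left(\min\{\frac B{\sqrt n},1\}\right)$ | $\Theta\left(\min\{\frac B{\sqrt n},1\}\right)$ | $\Theta\left(\min\{\frac B{\sqrt n},1\}\right)$ |

*The constants depend only on $m,\Pi,\mathcal D$ and $\delta$. The upper bounds are attained by rules that do not depend on $B$. The assumption $K^\circ\ne\emptyset$ is needed only for the lower bounds of type II.*

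**Uses and limitations of Theorem 1.** The theorem reduces an optimization over all rules to two geometric questions. It also shows that no intermediate rate, such as $n^{-2/3}$ or $n^{-2}$ for $B=1$, is ever optimal under its assumptions.

There are three limitations. First, the constants can be very large in $m$ and $1/\epsilon$. Second, requirements work at a fixed resolution, so the 51% Condorcet criterion is covered but the exact one is not. Third, the rules that beat $B/\sqrt n$ have at most two likely winners under each i.i.d. distribution from $K$. Lemma 7 shows that, outside type I, this is unavoidable.

**Proof sketch.** For the upper bounds of type II, $O(\log^2n)$ weighted *jurors* generate the random threshold. To make the rule equitable, we let the votes themselves choose where the jury sits (Appendix A).

For type III, we couple profiles with three different winners so that they differ in $O(\sqrt n)$ votes. We merge the differing voters into boundedly many blocs and apply the Gibbard–Satterthwaite theorem to the blocs. It follows that the likely winners of a rarely manipulable rule form a two-way cover (Appendix B).

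For the lower bounds of type II, we show that a rule below the stated rate has approximately monotone winning probabilities. The rates $1/n$, $(\log n)/n$ and $1/\sqrt n$ come from the least total influence of a Boolean function in each symmetry class. A limit of the winning probabilities then yields a referendum map (Appendix C). $\square$

## 5 Applications

All proofs for this section are in Appendix D.

**The first application** modifies an existing rule. It needs no assumption on $K^\circ$.

**Theorem 2 (Trading close elections for lower manipulability).** *Let $r$ be an anonymous rule, let $z\in\mathcal A$, and let $4\le\Delta\le n$ be an integer. There is a deterministic rule $r^*$ such that:*

1. *$r^*(P)\in\{r(P),z\}$ for every $P$;*
2. *$r^*(P)=r(P)$ whenever the margin of victory of $P$ under $r$ exceeds $4\Delta$;*
3. *$\widetilde{\mathrm{CM}}_\Pi(r^*,B)=O(B/\Delta)$ for every $B\ge1$ and every strictly positive $\Pi$, with a constant depending only on $m$ and $\epsilon$.*

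For the next two theorems, let $\Pi_\epsilon$ be the set of all distributions with entries at least $\epsilon$, where $0<\epsilon<1/q$.

**The second application** concerns requirements that clear winners must win.

**Theorem 3 (Clear winners).** *Let $(W_a)_{a\in\mathcal A}$ be pairwise disjoint closed subsets of $\mathcal S$, at least three of which meet the interior of $\Pi_\epsilon$. Let $D_a=\bigcup_{b\ne a}W_b$. Then $(\mathcal D,\Pi_\epsilon)$ has type II.*

For small $\epsilon$, this covers the 51% Condorcet criterion. It also covers the requirement that an alternative ranked first by 51%, or by 99%, of the voters must win. Under the best rule, the coalition size needed for a constant likelihood of manipulation is then of order $n$. It drops to $n/\log n$ under equitability and to $\sqrt n$ under anonymity.

**The third application** concerns requirements that clear losers must lose.

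**Theorem 4 (Clear losers).** *Let $0<\beta<1/m$ and $\epsilon\le\beta/q$. Let $D_a=\{\pi:\pi[b\succ a]\ge1-\beta\text{ for some }b\ne a\}$. Then $(\mathcal D,\Pi_\epsilon)$ has type III.*

Neutrality is as costly as anonymity.

**Corollary 1.** *Suppose that $K$ contains the uniform distribution and $(\mathcal D,\Pi)$ does not have type I. For fixed $\delta>0$ and large $n$, every neutral $\delta$-faithful rule has CM likelihood $\Omega(\min\{B/\sqrt n,1\})$.*

In the $(\Pi,\psi)$-model of Xia [2022], a second adversary may change $\psi n$ of the sampled votes before manipulability is tested.

**Corollary 2.** *Under the assumptions of Theorem 1, fix a sufficiently small $\psi>0$. In each of the three classes, the optimal likelihood in the $(\Pi,\psi)$-model is at most $\exp(-\Omega(n))$ for type I, and is $\Theta(1)$ for types II and III.*

## 6 Related Work and Discussions

The table lists the closest results on the likelihood of CM, for $B\le\sqrt n$.

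| Rules | Model | Likelihood |
|---|---|---|
| Far from all strategyproof rules [Mossel and Rácz 2015] | i.i.d. uniform, $B=1$ | $\Omega(n^{-67})$ |
| Condorcet consistent [Xia 2023] | semi-random, $K$ contains the uniform distribution | $\Omega(B/\sqrt n)$ |
| Generalized scoring rules [Xia 2022] | semi-random | $O(B/\sqrt n)$ |
| Best faithful rule (Theorem 1) | semi-random, $K^\circ\ne\emptyset$ | $\exp(-\Omega(n))$, $\Theta(B/n)$ or $\Theta(B/\sqrt n)$ |

**Lower bounds.** Quantitative Gibbard–Satterthwaite theorems under the uniform distribution were proved by Friedgut et al. [2011], Isaksson et al. [2012], and Mossel and Rácz [2015]. Our Lemma 6 is a statement of this kind. We prove it from scratch because we need the order $B/\sqrt n$ and non-uniform distributions. Comparing Theorem 3 with Xia [2023] shows that relaxing the Condorcet criterion to 51% lowers the optimum from $B/\sqrt n$ to $B/n$.

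**Designing less manipulable rules.** Birrell and Pass [2011] and Núñez and Pivato [2019] approximate deterministic rules by randomized rules with good incentives. Carroll [2013] studies the expected gain from lying under worst-case i.i.d. beliefs, and uses the votes themselves as a substitute for randomization. Leung et al. [2014] use margins to obtain strategyproofness under coarse beliefs. These works concern expected gains. Our rules are deterministic, and the coalition sees the entire profile. Durand [2026] compares the resilience of particular rules to coalitions under a one-parameter family of distributions.

**Techniques.** Several ideas that we use come from earlier work.

- Comparing the distance to instability with a noisy threshold is the propose-test-release method of Dwork and Lei [2009].
- The pairing in Lemma 2 follows von Neumann [1951].
- Bartholdi et al. [2021] use longest runs on a cycle to build equitable rules.
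- The coupling in Appendix B is that of Marton [1986].
- The link between transitive symmetry and sharp thresholds is due to Friedgut and Kalai [1996].
- The analysis of adjacent swaps in Lemma 10 follows Gibbard [1977].

The main new ingredients are the monotone sources of noise in Lemmas 2 and 3, and the matching lower bound argument in Appendix C.

## 7 Summary and Future Work

For a fixed number of alternatives and a strictly positive, full-dimensional model, we determined the least semi-random likelihood of coalitional manipulation compatible with each requirement. Outside the referendum case, the rate $B/\sqrt n$ is forced by anonymity or by three-way ties. Without either, the optimal rate is $B/n$.

Three directions remain open. **More general models:** what replaces the lower bounds of type II when $K$ has empty interior? **Stronger theorems:** how do the constants depend on $m$, and what is the optimum for a given symmetry group? **More applications:** is there a similar classification for committee elections or judgment aggregation?

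## A Materials for Section 4: The Upper Bounds

Let $g_0(\pi)$ be the lowest-indexed alternative $a$ that maximizes $\mathrm{dist}(\pi,D_a)$. By compactness, this maximum is at least some $\delta_0>0$ throughout $\mathcal S$.

### A.1 Anonymous Rules

**Lemma 1.** *For sufficiently small $\delta>0$:*

1. *some anonymous $\delta$-faithful rule has CM likelihood $O(B/\sqrt n)$;*
2. *in type I, there is $\sigma>0$ such that some anonymous $\delta$-faithful rule has CM likelihood at most $\exp(-\Omega(n))$ for all $B\le\sigma n$.*

*Proof.* (1) Partition $\mathcal S$ according to the vector $(\lfloor k\pi(R)\rfloor)_{R\in\mathcal L}$, with $k$ so large that each cell has diameter at most $\delta_0/2$. Choose a point in each cell, and elect $g_0$ of the point in the cell of $\hat P$. This rule is $\delta_0/2$-faithful.

A coalition can change the winner only if some entry of $\mathrm{Hist}(P)$ is within $B$ of a multiple of $n/k$. Each entry is a sum of $n$ independent Bernoulli variables with means in $[\epsilon,1-\epsilon]$. So it takes any given value with probability $O(1/\sqrt n)$.

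(2) Elect $g(\hat P)$ where $g$ is defined, and $g_0(\hat P)$ elsewhere. By compactness, there is $\sigma>0$ such that $g$ is constant or a referendum on each ball of radius $4\sigma$ centered in $K$. A referendum cannot be manipulated by any coalition. Thus $P$ is not $B$-manipulable when $B\le\sigma n$ and $\mathrm{dist}(\hat P,K)\le2\sigma$. Hoeffding's inequality finishes the proof. $\square$

Anonymous rules belong to all three classes. It remains to prove the first two upper bounds of type II.

### A.2 Monotone Sources of Noise

For $a\ne b$, let $x^{ab}(P)\in\{0,1\}^n$ indicate the voters who prefer $a$ to $b$.

**Definition 5.** A *$(\Delta,\rho)$-handicap* is a coordinatewise nondecreasing function $Z:\{0,1\}^n\to\{0,\dots,\Delta\}$ such that
$$\Pr_{P\sim\vec\pi}\bigl(Z(x^{ab}(P))=M(\mathrm{Hist}(P))\bigr)\le\rho$$
for all $\vec\pi\in\Pi^n$, all $a\ne b$ and all integer-valued functions $M$.

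A *jury of order $J$* contains, for each $k\in[J]$, $k$ *jurors* of weight $2^{J-k}$. Each juror has a separate *partner* of weight $0$. So a jury has $J(J+1)$ members, and its total weight is less than $2^{J+1}$. Its *count* is the total weight of the members whose bit is $1$.

**Lemma 2.** *For all $\vec\pi\in\Pi^n$ and $a\neq b$, the count of a jury of order $J$ on $x^{ab}$ equals any given function of the histogram of its members' votes with probability $O(2^{-J})$. Consequently, for $4\le\Delta\le n$ there is a $(\Delta,O(1/\Delta))$-handicap that does not depend on $\Pi$. The constants depend only on $\epsilon$.*

*Proof.* For each juror, condition on the unordered pair of votes cast by her and her partner. This fixes the histogram. Call the pair *active* if its two votes disagree about $a$ and $b$. Pairs are active independently, each with probability at least $\epsilon$.

After the conditioning, the jurors' bits are independent. The bit of a juror in an active pair has mean $p\in[\epsilon^2,1-\epsilon^2]$. By Fourier inversion, each value of the count has conditional probability at most the integral, over frequencies $\theta\in\mathbb R/\mathbb Z$, of the modulus of its characteristic function.

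Consider a juror of weight $w$, and suppose that the fractional part of $w\theta$ lies in $[1/4,3/4)$. If her pair is active, her factor has squared modulus at most $1-2p(1-p)\le1-\epsilon^2$. Averaged over the conditioning, its modulus is therefore at most $\lambda=1-\epsilon^3/2$.

For $w=2^j$, the condition on $w\theta$ says that binary digits $j+1$ and $j+2$ of $\theta$ differ. For uniform $\theta$, these events are independent and have probability $1/2$. The required probability is thus at most
$$\prod_{k=1}^J\frac{1+\lambda^k}{2}\le2^{-J}\exp\Bigl(\frac{\lambda}{1-\lambda}\Bigr).$$

For the handicap, choose $J$ with $2^{J+1}\le\Delta<2^{J+2}$. Since $J(J+1)\le2^{J+1}\le n$, we can let $Z$ be the count of a fixed jury. Now condition on all votes outside the jury. $\square$

**Lemma 3.** *Fix $\sigma\in(0,1)$ and let $\Delta=\lfloor\sigma n\rfloor$. For large $n$ there is a $(\Delta,O(\log n/n))$-handicap that is invariant under cyclic shifts of the voters.*

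*Proof.* Place the voters on a cycle. A *run* is a block of consecutive ones. Put $\ell=\lceil3\ln n/\epsilon\rceil$. Let $L=2^{J+1}$ be the largest power of two with $L(\ell+1)\le\Delta$, so that $L=\Theta(n/\log n)$.

Seat a jury of order $J$ on each window $V_i=\{i+1,\dots,i+J(J+1)\}$, using the same seating pattern for every $i$. Let $Z_i(x)<L$ be its count. Let $u_i(x)$ be the length of the longest run ending at $i$, capped at $\ell$. Define
$$Z(x)=\max_i\bigl(Lu_i(x)+Z_i(x)\bigr).$$
This function is nondecreasing, shift-invariant and at most $\Delta$.

Let $x=x^{ab}(P)$. Its bits are independent, with means in $[\epsilon,1-\epsilon]$. Let $x^{(i)}$ be $x$ with the bits in $V_i$ set to zero. Let $A_i$ be the event that $u_i(x^{(i)})=\max_ju_j(x^{(i)})$. If $i$ attains the maximum defining $Z$, then it also maximizes $u_i(x)$, and so $A_i$ holds. Both $A_i$ and $u_i(x)=u_i(x^{(i)})$ depend only on the votes outside $V_i$. Conditioning on these votes and applying Lemma 2 gives
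$$\Pr(Z=M)\le O(1/L)\sum_i\Pr(A_i).$$
It remains to show that $\sum_i\Pr(A_i)=O(1)$.

Put $\ell_0=\lfloor\ln n/(2\ln(1/\epsilon))\rfloor$. A run of length $\ell$ exists with probability at most $n^{-2}$. Outside $V_i$ there are $\Omega(n/\log n)$ disjoint blocks of length $\ell_0$, and each is a run with probability at least $n^{-1/2}$. Let $A_i'$ be the part of $A_i$ on which the longest run of $x^{(i)}$ has length in $[\ell_0,\ell)$. Then $\Pr(A_i)\le\Pr(A_i')+O(n^{-2})$.

Let $A_i''$ be the event that both end bits of $V_i$ are zero and $V_i$ contains no run of length $\ell_0$. It is independent of $A_i'$. Its probability is at least $\epsilon^2-|V_i|(1-\epsilon)^{\ell_0}\ge\epsilon^2/2$.

On $A_i'\cap A_i''$, a longest run of $x$ occupies positions $i-u+1,\dots,i$ for some $u<\ell$. Set $x_{i-u}=1$ and $x_{i-u-1}=0$. The new string has a unique longest run, and it ends at $i$. This operation is at most two-to-one, and multiplies the probability of a string by at least $\epsilon^2$. Hence
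$$\tfrac{\epsilon^2}{2}\Pr(A_i')\le2\epsilon^{-2}\Pr(x\text{ has a unique longest run, ending at }i).$$
The events on the right are disjoint, so $\sum_i\Pr(A_i')\le4\epsilon^{-4}$. $\square$

### A.3 From Handicaps to Rules

By *scores* we mean integer-valued functions $(s_a)_{a\in\mathcal A}$ of the histogram, each of which changes by at most $1$ when one vote changes. Fix a $(\Delta,\rho)$-handicap $Z$. For $a<b$, say that $a$ wins the *duel* against $b$ if
$$s_a+Z(x^{ab})\ge s_b,$$
and that $b$ wins otherwise. A profile is *clear* if at most two alternatives have score at least $\max_as_a-2\Delta$.

**Lemma 4.** *Each clear profile has a unique alternative, its champion, that wins all its duels. Its score is at least $\max_as_a-\Delta$. For every $\vec\pi\in\Pi^n$, the following event has probability at most $\binom m2(4B+1)\rho$: the profile is clear, and at most $B$ voters can turn it into a clear profile with a champion that they all strictly prefer.*

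*Proof.* A lead of more than $\Delta$ always wins a duel. If only one alternative is within $2\Delta$ of the top score, it is the champion. If two are, the winner of their duel is within $\Delta$ of the top score. It therefore leads all remaining alternatives by more than $\Delta$.

Suppose that a coalition turns $P$ into $P'$ as described, and that the two champions are $a<b$ in some order. Write $Z,Z'$ for the handicaps of this pair at $P,P'$. Write $M,M'$ for the values of $s_b-s_a$.

- If the champion changes from $a$ to $b$, every member has bit $0$ in $x^{ab}(P)$. So $M\le Z\le Z'<M'\le M+2B$.
- If it changes from $b$ to $a$, every member has bit $1$. So $M-2B\le M'\le Z'\le Z<M$.

In both cases $|Z-M|\le2B$. Take a union bound over the pairs and the $4B+1$ values of $Z-M$. $\square$

**Proof of the upper bounds of type II.** Let $(C_a)$ be a two-way cover. By compactness, choose $0<\sigma<1/5$ so that no point is within $5\sigma$ of three of the sets, and so that each point of $C_a$ is at distance at least $5\sigma$ from $D_a$. Put $\Delta=\lfloor\sigma n\rfloor$ and
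$$s_a(P)=-\lceil n\cdot\mathrm{dist}(\hat P,C_a)\rceil.$$

Suppose that $\mathrm{dist}(\hat P,K)\le2\sigma$. Then the top score is at least $-2\sigma n-1$. For large $n$, the profile is therefore clear, and its champion $a$ satisfies $\mathrm{dist}(\hat P,C_a)\le4\sigma$. Elect the champion at these profiles, and $g_0(\hat P)$ at all others. This rule is $\min\{\sigma,\delta_0\}$-faithful.

With probability $1-\exp(-\Omega(n))$ we have $\mathrm{dist}(\hat P,K)\le\sigma$. For $B\le\sigma n$, every profile that the coalition can then reach is decided by duels. By Lemma 4, the CM likelihood is $O(B\rho)+\exp(-\Omega(n))$. Lemma 2 gives $O(B/n)$. Lemma 3 gives $O(B\log n/n)$ with a shift-invariant, and hence equitable, rule. $\square$

## B Materials for Section 4: The Lower Bound for Type III

In Sections B.1 and B.2, fix a rule $r$ and a distribution $\pi$ with entries at least $\epsilon$. Let $\mu=\pi^n$, and let $\gamma$ be the $\mu$-probability of $B$-manipulability.

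### B.1 A Coupling and Its Induced Rule

For an event $E$ and a profile $x$, let $p_i^E(x)$ be the law of vote $i$ under $\mu(\cdot\mid E)$, given the first $i-1$ votes of $x$. If this is undefined, let it be $\pi$. Put $d_i^E(x)=\mathrm{dist}(p_i^E(x),\pi)$. The chain rule for relative entropy and Pinsker's inequality give
$$\mathbb E_{X\sim\mu(\cdot\mid E)}\sum_id_i^E(X)^2\le\ln\frac1{\mu(E)}.\tag{1}$$

**The coupling.** Given events $E_1,\dots,E_k$, build profiles $X^0,\dots,X^k$ one voter at a time. At step $i$, draw $X_i^0\sim\pi$. Then, independently for each $j\in[k]$, put $p=p_i^{E_j}(X^j)$ and set $X_i^j=X_i^0$ with probability $\min\{1,p(X_i^0)/\pi(X_i^0)\}$. Otherwise, draw $X_i^j$ proportionally to $(p-\pi)_+$.

Let $\mathcal F_i$ be the history through step $i$, and write $d_{i,j}=d_i^{E_j}(X^j)$. Then $X^0\sim\mu$ and $X^j\sim\mu(\cdot\mid E_j)$. Moreover,
$$\Pr(X_i^j\ne X_i^0\mid\mathcal F_{i-1})=d_{i,j},\qquad\Pr(X_i^j\ne X_i^0\mid\mathcal F_{i-1},X_i^0)\le d_{i,j}/\epsilon.\tag{2}$$

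**Labels.** A *watch list of size $h$* assigns to each profile $x$ a set $H(x)$ of at most $h$ voters, such that whether $i\in H(x)$ depends only on the first $i-1$ votes. The voters in $\bigcup_{j=0}^kH(X^j)$ are *watched*.

Give the $t$-th watched voter the label $t$. Give an unwatched voter $i$ the label $(X_i^0,\dots,X_i^k)$ if this vector is nonconstant. Other voters have no label. There are at most $(k+1)h+q^{k+1}$ possible labels, and each watched voter is alone with hers.

**The induced rule.** Let $y$ assign a ranking to each possible label. Let $Y^y$ be the profile in which labeled voters follow $y$ and the others follow $X^0$. Then $G(y)=r(Y^y)$ is a random rule whose voters are the labels. Each $X^j$ equals $Y^y$ for some $y$.

**Lemma 5.** *For all $k,h$ and $\eta,\xi>0$ there is $c=c(m,\epsilon,k,h,\eta,\xi)>0$ with the following property. If $\mu(E_j)\ge\eta$ for all $j$ and $\gamma\le c\min\{B/\sqrt n,1\}$, then $G$ is strategyproof with probability at least $1-\xi$.*

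*Proof.* Fix assignments $y,y'$ that differ at one label $\lambda$. There are boundedly many such choices. So it suffices to show that, as $c\to0$, the probability that $y_\lambda$ ranks $G(y')$ above $G(y)$ tends to zero uniformly.

Let $e_i$ be the probability, given $\mathcal F_{i-1}$, that $i$ is labeled. By (2), $e_i\le\mathbf 1[i\text{ is watched}]+\sum_jd_{i,j}$. By (1), $\mathbb E\sum_ie_i^2\le V$ for a constant $V$. So the expected number of labeled voters is at most $\sqrt{Vn}$.

For $t\ge0$, obtain $Y^{(t)}$ from $Y^y$ by switching the first $tB$ voters with label $\lambda$ to $y'_\lambda$. Once all of them have switched, the profile is $Y^{y'}$. If $y_\lambda$ ranks $G(y')$ above $G(y)$, some step improves the winner according to $y_\lambda$. The profile $Y^{(t)}$ before this step is $B$-manipulable.

Let $\nu_i^{(t)}$ be the law of $Y_i^{(t)}$ given $\mathcal F_{i-1}$, and put
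$$L_t=\prod_i\frac{\nu_i^{(t)}(Y_i^{(t)})}{\pi(Y_i^{(t)})}.$$
Taking conditional expectations from step $n$ backwards gives $\mathbb E\bigl[\mathbf 1[Y^{(t)}=x]/L_t\bigr]\le\mu(x)$ for every $x$. So for every $\Gamma>0$,
$$\Pr\bigl(Y^{(t)}\text{ is }B\text{-manipulable and }L_t\le\Gamma\bigr)\le\Gamma\gamma.\tag{3}$$

We now bound all the $L_t$ at once. Let $\nu_i$ be the law of $Y_i^y$ given $\mathcal F_{i-1}$. Put $w_i=\nu_i(Y_i^y)/\pi(Y_i^y)-1$ and $S_j=\sum_{i\le j}w_i$. Since $Y_i^y=X_i^0$ unless $i$ is labeled, $\mathrm{dist}(\nu_i,\pi)\le e_i$. Therefore
$$|w_i|\le\frac{e_i}\epsilon,\qquad0\le\mathbb E[w_i\mid\mathcal F_{i-1}]=\sum_R\pi(R)\Bigl(\frac{\nu_i(R)}{\pi(R)}-1\Bigr)^2\le\frac{e_i^2}{\epsilon^2}.$$
Doob's inequality, applied to the martingale part of $S$, gives $\mathbb E\max_j|S_j|\le V/\epsilon^2+2\sqrt V/\epsilon$. The same bound holds for the sums $S_j'$ defined from $y'$.

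Let $\tau$ be the position of the $tB$-th voter with label $\lambda$. Take $\tau=0$ if $t=0$, and $\tau=n$ if there are fewer than $tB$ such voters. The event $\{i\le\tau\}$ belongs to $\mathcal F_{i-1}$. So the factors of $L_t$ are those of $Y^{y'}$ up to $\tau$, and those of $Y^y$ afterwards. Hence
$$\ln L_t\le S_\tau'+S_n-S_\tau\le\max_j|S_j'|+2\max_j|S_j|.$$

By Markov's inequality, outside an event whose probability tends to zero uniformly as $\Gamma\to\infty$, all $L_t$ are at most $\Gamma$ and at most $\Gamma\sqrt n$ voters are labeled. By (3), the remaining failure probability is at most $(\Gamma\sqrt n/B+1)\Gamma\gamma\le(\Gamma+1)\Gamma c$. Choose $\Gamma$ large and then $c$ small. $\square$

### B.2 Three Likely Winners

**Lemma 6.** *For every $\eta>0$ there is $c=c(m,\epsilon,\eta)>0$ with the following property. If $\gamma\le c\min\{B/\sqrt n,1\}$ and three alternatives each win with $\mu$-probability at least $\eta$, then each of them wins with probability at least $\epsilon/2$.*

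*Proof.* Call the alternatives $a,b,z$, and let $E_a,E_b,E_z$ be the events that they win. Every coupling below includes these three events. So the range of $G$ contains $a,b,z$, and $G$ has a dictator whenever it is strategyproof. We take $c$ small enough for three applications of Lemma 5.

**Step 1: a watch list that often contains a pivotal voter.** Let $H(x)$ consist of the first $h$ indices $i$ with $d_i^{E_a}(x)\ge\theta$, or of all of them if there are fewer. Couple $E_1=E_2=E_3=E_a$ with $E_b$ and $E_z$. Consider three exceptional events.

- Some $i$ with $d_{i,1}<\theta$ has $X_i^j\ne X_i^0$ for all $j=1,2,3$. By (1), (2), conditional independence and Cauchy–Schwarz, this has probability at most $\epsilon^{-3}\theta\,\mathbb E\sum_id_{i,2}d_{i,3}\le\epsilon^{-3}\theta\ln(1/\eta)$.
- More than $h$ indices have $d_{i,1}\ge\theta$. By (1), this has probability at most $\ln(1/\eta)/(h\theta^2)$.
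- $G$ is not strategyproof.

Choose $\theta$, then $h$, then $c$, so that each has probability at most $\eta/4$. With probability at least $\eta/4$, none of them occurs and $r(X^0)=b$.

In that case, take a voter $i$ who carries the dictator's label. One exists because $G$ is not constant. Since $r(X^j)=a\neq r(X^0)$, we have $X_i^j\ne X_i^0$ for $j=1,2,3$. Hence $d_{i,1}\ge\theta$ and $i\in H(X^1)$. She is then alone with the dictator's label, so she is pivotal at $X^1$.

Let $E^*$ be the set of profiles $x$ at which some member of $H(x)$ is pivotal. Since $X^1\sim\mu(\cdot\mid E_a)$, we have shown that $\mu(E^*)\ge\eta^2/4$.

**Step 2: a fixed voter who is often pivotal.** Put $\eta'=\eta^2/12$. For $x\in E^*$, let $i(x)$ be the first pivotal member of $H(x)$. Suppose that each value of $i(x)$ has probability less than $\eta'$. Then there is a set $I$ of voters such that both events $E^*\cap\{i(x)\in I\}$ and $E^*\cap\{i(x)\notin I\}$ have probability at least $\eta'$.

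Couple these two events with $E_a,E_b,E_z$, using the watch list $H$. Then $G$ always depends on the labels of two different watched voters, so it never has a dictator. This contradicts Lemma 5 with $\xi=1/2$. Thus some fixed voter $i^*$ is pivotal with probability at least $\eta'$.

**Step 3: this voter is the dictator.** Couple the event that $i^*$ is pivotal with $E_a,E_b,E_z$, using the constant watch list $\{i^*\}$. With probability at least $1-\epsilon/2$, the rule $G$ is strategyproof. Since $G$ depends on the label of $i^*$, she is then its dictator. With probability at least $\epsilon$, her vote in $X^0$ ranks $a$ first. So $\Pr(r(X^0)=a)\ge\epsilon/2$. The same holds for $b$ and $z$. $\square$

### B.3 From Winning Probabilities to a Cover

For a rule $r$ and $\pi\in K$, put $F_a(\pi)=\Pr_{P\sim\pi^n}(r(P)=a)$. This is continuous in $\pi$. For $U\subseteq\mathcal A$, put $F_U=\sum_{a\in U}F_a$.

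**Lemma 7.** *Suppose that $(\mathcal D,\Pi)$ does not have type I. Fix $\delta>0$ and $0<\eta<\epsilon/2$, and let $c$ be as in Lemma 6. For large $n$, if $r$ is $\delta$-faithful and $\widetilde{\mathrm{CM}}_\Pi(r,B)\le c\min\{B/\sqrt n,1\}$, then at each $\pi\in K$ at most two alternatives have $F_a(\pi)\ge\eta$.*

*Proof.* For distinct $a,b,z$, the set $\{\pi\in K:F_a,F_b,F_z\ge\eta\}$ is closed. By Lemma 6, it is unchanged if the inequalities are made strict, so it is also open in $K$. If it is nonempty, it is therefore all of $K$.

For large $n$, faithfulness and Hoeffding's inequality give $F_a<\eta$ on $K\cap D_a$. So in that case $K\cap D_a=\emptyset$. The constant map $a$ on a small neighborhood of $K$ then shows that the type is I, a contradiction. $\square$

**Proof of the lower bound of type III.** Take $\eta=\epsilon/4$, which is less than $1/m$. Suppose that a $\delta$-faithful rule satisfies the bound in Lemma 7, with $n$ large. The closed sets $C_a=\{\pi\in K:F_a(\pi)\ge\eta\}$ cover $K$, and $C_a\cap D_a=\emptyset$ as above. By Lemma 7, no three of them meet. They form a two-way cover, which contradicts type III. $\square$

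## C Materials for Section 4: The Lower Bounds for Type II

Put $\Lambda=1$ for the class of all rules, $\Lambda=\ln n$ for equitable rules, and $\Lambda=\sqrt n$ for anonymous rules. We must prove the bound $\Omega(\min\{B\Lambda/n,1\})$.

### C.1 The Cost of Non-Monotonicity

For $f:\mathcal L^n\to\{0,1\}$, let $\mathrm{Inf}_\pi(f)$ be the expected number of voters who are pivotal for $f$ under $\pi^n$.

**Lemma 8.** *Fix $\kappa>0$. If $\pi\in K$, $\mathbb E_{\pi^n}f\in[\kappa,1-\kappa]$, and $f$ has the symmetry of the class, then $\mathrm{Inf}_\pi(f)=\Omega(\Lambda)$, uniformly in $\pi$ and $f$.*

*Proof.* The Efron–Stein inequality gives $\mathrm{Inf}_\pi(f)\ge\mathrm{Var}f$, which settles $\Lambda=1$.

Bourgain et al. [1992] proved that every Boolean function on a product of $n$ probability spaces has a coordinate that is pivotal with probability $\Omega(\mathrm{Var}f\cdot\log n/n)$. Under transitive symmetry, all coordinates have the same probability of being pivotal. This settles $\Lambda=\ln n$.

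Now let $f$ be anonymous, and fix a ranking $T$. For $R\ne T$, let $Q_R$ be the orthogonal projection of $L^2(\pi)$ onto the functions with equal values at $R$ and $T$. The ranges of these projections intersect only in the constants. So their product $Q$ has norm at most some $\lambda<1$ on mean-zero functions, uniformly over the compact set $K$. The same bound holds for $Q^{\otimes n}$. By telescoping,
$$(1-\lambda)\sqrt{\mathrm{Var}f}\le\|f-Q^{\otimes n}f\|_2\le\sum_{R\ne T}\|f-Q_R^{\otimes n}f\|_2.$$

Choose $R$ whose term is $\Omega(1)$. Condition on the set of voters who vote $R$ or $T$, and on all other votes. The conditional expectation of $f$ is $Q_R^{\otimes n}f$. So with probability $\Omega(1)$, the conditional variance of $f$ is $\Omega(1)$ and the set has at least $\epsilon n$ voters.

In that case, $f$ is a function of the number of $T$ votes, which is binomial with parameter in $[\epsilon,1-\epsilon]$. By Chebyshev's inequality, $f$ differs at two consecutive counts $j,j+1$ within $O(\sqrt n)$ of the mean. The count $j+1$ has conditional probability $\Omega(1/\sqrt n)$. At that count, all $\Omega(n)$ voters who vote $T$ are pivotal. $\square$

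An *upper set* of a ranking $T$ consists of its first $j$ alternatives, for some $0\le j\le m$. Let
$$\mathcal V_T=\Bigl\{v\in\mathbb R^{\mathcal L}:\sum_Rv(R)=0,\ \ v(R)<0\text{ for all }R\ne T\Bigr\}.$$
This is the open cone of directions that move mass to $T$ from every other ranking.

**Lemma 9.** *Fix a ranking $T$, an upper set $U$ of $T$, a vector $v\in\mathcal V_T$ and $\kappa>0$. Suppose that a rule $r$ in the class satisfies $F_U(\pi)\ge F_U(\pi+tv)+\kappa$ for some $t>0$ with $\pi,\pi+tv\in K$. Then $\widetilde{\mathrm{CM}}_\Pi(r,B)=\Omega(\min\{B\Lambda/n,1\})$, uniformly in $r,B,\pi$ and $t$.*

*Proof.* Write $\gamma=\widetilde{\mathrm{CM}}_\Pi(r,B)$. We may assume that $\gamma\le\kappa/8$. Let $\Pr_s$ and $\mathbb E_s$ refer to i.i.d. votes from $\pi+sv$.

Let $f_j(P)=1$ if a winner in $U$ can be obtained by changing at most $j$ of the votes that equal $T$, and let $f_j(P)=0$ otherwise. These functions increase with $j$ and inherit the symmetries of $r$. If $f_0(P)=0$ and $f_B(P)=1$, then $P$ is $B$-manipulable. Thus
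$$\sum_{j<B}\Pr\nolimits_s(f_j\ne f_{j+1})\le\gamma\qquad(0\le s\le t).\tag{4}$$

Put $p_j(s)=\mathbb E_sf_j$ and $\alpha=(p_0(0)+p_0(t))/2$. By continuity, there is an interval $[s_0,s_1]$ on which $p_0$ goes from $\alpha+\kappa/4$ to $\alpha-\kappa/4$ and stays between these values. For $j<B$, (4) gives $p_0\le p_j\le p_0+\kappa/8$. Hence $p_j(s_1)<p_j(s_0)$, and $p_j\in[\kappa/8,1-\kappa/8]$ on this interval.

Write $P^{i\leftarrow R}$ for $P$ with vote $i$ replaced by $R$. Differentiating gives
$$p_j'(s)=\sum_i\sum_{R\ne T}|v(R)|\;\mathbb E_s\bigl[f_j(P^{i\leftarrow T})-f_j(P^{i\leftarrow R})\bigr]=I^+(s)-I^-(s),$$
where $I^+$ and $I^-$ collect the events on which the difference is $+1$ and $-1$, respectively. By Lemma 8, on $[s_0,s_1]$,
$$I^++I^-\ge\min_{R\ne T}|v(R)|\cdot\mathrm{Inf}_{\pi+sv}(f_j)=\Omega(\Lambda).$$
The integral of $I^+-I^-$ over this interval is negative. So the average of $I^-$ over it is $\Omega(\Lambda)$.

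When the difference is $-1$, the profile $P^{i\leftarrow T}$ has $f_j=0$ and $f_{j+1}=1$. Therefore
$$I^-(s)\le n\,v(T)\,\epsilon^{-1}\Pr\nolimits_s(f_j\ne f_{j+1}).$$
Each term of (4) thus has average $\Omega(\Lambda/n)$ over $[s_0,s_1]$. Summing over $j<B$ gives $\gamma=\Omega(B\Lambda/n)$. $\square$

### C.2 The Structure of the Limit

**Lemma 10.** *Let $F$ assign a distribution over $\mathcal A$ to each point of $K^\circ$. Suppose that:*

- *(a) each $F(\pi)$ is supported on at most two alternatives;*
- *(b) $F_U(\pi+v)\ge F_U(\pi)$ whenever $U$ is an upper set of $T$ and $v\in\mathcal V_T$;*
- *(c) if $T$ ranks $z$ first, $v\in\mathcal V_T$ and $F_z(\pi)>0$, then the support of $F(\pi+v)$ is contained in that of $F(\pi)$.*

*Here $\pi$ and $\pi+v$ range over $K^\circ$. Then there is a referendum map $g$ on $K^\circ$ such that every $\pi$ lies in the closure of the set $\{F_{g(\pi)}>0\}$.*

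*Proof.* By (b), each $F_a$ is nondecreasing along an open cone. The boundary in $K^\circ$ of any superlevel set therefore meets each line with direction in that cone at most once, and so has measure zero. Hence $F$ is Lebesgue measurable. Derivatives below are distributional. By (b), $\partial_vF_U\ge0$ for $v\in\mathcal V_T$, and by linearity this extends to the closure of $\mathcal V_T$.

**Step 1: adjacent swaps.** Suppose that $b$ is immediately above $a$ in $R$, and that $R'$ is obtained by exchanging them. Call $e=\mathbf 1_{R'}-\mathbf 1_R$ a *swap of $\{a,b\}$*. Then $\partial_eF_U\ge0$ for the upper sets of $R'$, and $\partial_eF_U\le0$ for those of $R$. The two rankings share all upper sets but one. Consequently,
$$\partial_eF_z=0\quad(z\notin\{a,b\}),\qquad\omega_e:=\partial_eF_a=-\partial_eF_b\ge0.\tag{5}$$
In particular, $\omega_e$ is a measure.

Let $e'$ be a swap of a different pair. This pair omits $a$ or $b$, so (5) gives $\partial_{e'}\omega_e=0$. Any two rankings that agree about $a$ and $b$ are connected by swaps of other pairs. So these swaps span all directions that preserve $t=\pi[a\succ b]$. Thus $\omega_e$ depends locally only on $t$.

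The swaps of all pairs span all directions. So $F$ is almost everywhere constant near any point outside the supports of all the $\omega_e$.

**Step 2: points in a support.** Let $\pi_0$ be in the support of $\omega_e$, and put $t_0=\pi_0[a\succ b]$. Use affine coordinates $(t,w)$ in which $e$ changes only $t$. On a small open box $N$ around $\pi_0$, Step 1 gives, almost everywhere,
$$F_a=\varphi(t)+\chi_a(w),\qquad F_b=-\varphi(t)+\chi_b(w).$$
Here $\varphi$ is nondecreasing, and $\varphi(t)<\varphi(t')$ whenever $t<t_0<t'$. Since $F\ge0$, we get $F_a>0$ almost everywhere on $N^+=N\cap\{t>t_0\}$. Likewise, $F_b>0$ almost everywhere on $N^-=N\cap\{t<t_0\}$.

Let $z\notin\{a,b\}$, and let $T$ begin with $z\succ a\succ b$. Every direction in $\mathcal V_T$ strictly increases $t$. So for all $\pi$ close enough to $\pi_0$, the open set $(\pi+\mathcal V_T)\cap N^+$ is nonempty, and it contains a point where $F_a>0$.

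If $F_z(\pi)>0$, then (c) gives $F_a(\pi)>0$. Using $z\succ b\succ a$ and $N^-$ gives $F_b(\pi)>0$ as well. This contradicts (a).

Thus $F$ is supported on $\{a,b\}$ near $\pi_0$. By (5), its derivatives along swaps of other pairs vanish there. So near $\pi_0$, $F_a=1-F_b$ is almost everywhere equal to a nondecreasing function of $\pi[a\succ b]$.

**Step 3: rounding.** Let $\tilde g(\pi)$ be the lowest-indexed alternative that maximizes $F_a(\pi)$. Near every point, $\tilde g$ agrees almost everywhere with a constant or a referendum. Let $g(\pi)$ be the lowest-indexed alternative that $\tilde g$ takes on a set of positive measure in every neighborhood of $\pi$. Locally, $g$ agrees everywhere with that constant or referendum. It has the required closure property by construction. $\square$

### C.3 Proof of the Lower Bounds of Type II

Suppose that the bound fails for one of the classes. Then there are $\delta$-faithful rules $r_k$ in that class, with $n_k\to\infty$ voters, and sizes $B_k$, such that
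$$\frac{\widetilde{\mathrm{CM}}_\Pi(r_k,B_k)}{\min\{B_k\Lambda(n_k)/n_k,1\}}\to0.$$
Let $F^k$ be their winning probabilities. Since $\Lambda\le\sqrt n$, Lemma 7 gives:

(A) The third largest entry of $F^k(\pi)$ tends to zero, uniformly on $K$.

Lemma 9 gives:

(B) For a fixed upper set $U$ of $T$ and fixed $v\in\mathcal V_T$, we have $F_U^k(\pi+tv)\ge F_U^k(\pi)-o(1)$, uniformly over $t>0$ and $\pi,\pi+tv\in K$.

Let $F$ be the pointwise limit of $F^k$ along a nonprincipal ultrafilter. All limits below are taken along it. Conditions (a) and (b) of Lemma 10 follow from (A) and (B).

To check (c), let $T$ rank $z$ first, let $v\in\mathcal V_T$, and suppose that $\alpha=F_z(\pi)>0$. Suppose also that some $a$ has $F_a(\pi)=0$ and $\beta=F_a(\pi+v)>0$. Then $a\ne z$ and $F_z(\pi+v)\le1-\beta$. By (B), on the whole segment from $\pi$ to $\pi+v$,
$$\alpha-o(1)\le F_z^k\le1-\beta+o(1).$$
By continuity, $F_a^k=\beta/2$ at some point of the segment. At this point, the alternatives other than $a$ and $z$ have total probability at least $\beta/2-o(1)$. So three entries of $F^k$ stay bounded away from zero, contradicting (A).

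Lemma 10 now gives a referendum map $g$ on $K^\circ$. By faithfulness and Hoeffding's inequality, $F_a(\pi)=0$ whenever $\mathrm{dist}(\pi,D_a)<\delta$. Hence $\mathrm{dist}(\pi,D_{g(\pi)})\ge\delta$ on $K^\circ$.

Finally, fix $\pi^*\in K^\circ$ and put $\phi(\pi)=\pi+\frac\delta2(\pi^*-\pi)$. This map sends $K$ into $K^\circ$ and moves each point by at most $\delta/2$. Each $\phi(\pi)[a\succ b]$ is an increasing affine function of $\pi[a\succ b]$. So $g\circ\phi$ is a referendum map on the open set $\phi^{-1}(K^\circ)\supseteq K$, and $\mathrm{dist}(\pi,D_{g(\phi(\pi))})\ge\delta/2$. The type is therefore I, a contradiction. This completes the proof of Theorem 1. $\square$

## D Materials for Section 5

**Proof of Theorem 2.** If $r$ is constant, take $r^*=r$. Otherwise, put $s_z=2\Delta+1$. For $a\ne z$, let $s_a(P)$ be the least number of vote changes after which $r$ does not elect $a$. These are scores, because $r$ is anonymous.

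Only $z$ and $r(P)$ have positive scores, and the top score is at least $2\Delta+1$. So every profile is clear. Let $r^*$ elect the champion, using the handicap of Lemma 2. The champion has a positive score, which proves part 1.

If $r(P)\ne z$ and the margin exceeds $4\Delta$, then $r(P)$ leads $z$ by more than $\Delta$. This proves part 2. Part 3 follows from Lemma 4. $\square$

**Proof of Theorem 3.** A point of $W_b$ is not in $D_b$, so $\mathcal D$ is a requirement. Choose open sets $O_a\supseteq W_a$ with disjoint closures, and fix $z\in\mathcal A$. Put $C_a=\overline{O_a}$ for $a\ne z$, and $C_z=\mathcal S\setminus\bigcup_{a\ne z}O_a$. This is a two-way cover.

In type I, the map $g$ would take at least three values on $K^\circ$, where $K=\Pi_\epsilon$. We show that this is impossible.

Call $\pi\in K^\circ$ an *$(a,b,t)$-wall point* if $\pi[a\succ b]=t$ and $g$ is the referendum with these parameters near $\pi$. These points form an open and closed subset of the convex slice $K^\circ\cap\{\pi[a\succ b]=t\}$. So if one exists, they fill the slice.

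For two different pairs $\{a,b\}$ and $\{a',b'\}$, all four combinations of pairwise preferences occur among the rankings. Hence $(\pi[a\succ b],\pi[a'\succ b'])$ ranges over an entire open square as $\pi$ ranges over $K^\circ$. Any two nonempty slices for different pairs therefore intersect.

A point cannot be a wall point for two different pairs, so all wall points involve the same pair. For any alternative outside this pair, the set where $g$ selects it is open and closed in $K^\circ$. Since $K^\circ$ is connected, $g$ takes at most two values on it. $\square$

**Proof of Theorem 4.** At every $\pi$, some alternative $a$ is ranked first with probability at least $1/m>\beta$, and then $\pi\notin D_a$. So $\mathcal D$ is a requirement.

Let $R_1,R_2,R_3$ begin with $1\succ2\succ3$, $2\succ3\succ1$ and $3\succ1\succ2$, respectively. Consider the triangle in $\Pi_\epsilon$ with vertices $\epsilon\vec1+(1-q\epsilon)\mathbf 1_{R_i}$. Since $q\epsilon\le\beta$, it lies in $D_a$ for every $a\ge4$.

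For $i\le3$, the two rankings other than $R_i$ agree on an alternative that is above $i$. So the side opposite vertex $i$ lies in $D_i$.

Given a two-way cover, the sets $C_1,C_2,C_3$ would cover the triangle, with $C_i$ disjoint from the side opposite vertex $i$. By the Knaster–Kuratowski–Mazurkiewicz lemma, any three closed sets with this property have a common point. This is a contradiction. $\square$

**Proof of Corollary 1.** Under the uniform distribution, a neutral rule elects each alternative with probability $1/m$. Apply Lemma 7 with $\eta=\epsilon/4$. $\square$

**Proof of Corollary 2.** For type I, the proof of Lemma 1(2) applies whenever $\psi\le\sigma$.

For the other types, apply Theorem 1 with $B'=\lfloor\min\{\psi,c^*\}n\rfloor$. For some $\vec\pi$, with probability $\Omega(1)$, a coalition of at most $B'$ voters can change the winner from some $a$ to some $b$ that they all prefer. Fix the other votes, and consider the rule restricted to this coalition.

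Suppose that this restricted rule is strategyproof. Then changing one vote preserves the winner, provided that every alternative that was below the winner in that vote stays below it. Change the members' votes, one at a time, to a fixed ranking that begins with $b\succ a$. Starting from the sincere profile, the winner stays $a$. Starting from the manipulated profile, it stays $b$. Both paths end at the same profile, a contradiction.

So changing at most $B'\le\psi n$ votes produces a $1$-manipulable profile, and the contamination adversary can make this change. $\square$
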